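# Minimax tests of common loadings and synergistic G×E interactions in varying multi-index coefficients models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying multi-index coefficients models (VMICM) describe how a mixture of exposures modifies the effects of $p$ genes. Their use in studying synergy raises three questions: whether the genes share one loading vector, whether any gene responds to several exposures, and whether one index per gene is enough. We determine when each can be tested from $n$ observations, without requiring any loading to be identified. We assume a fixed number of continuous exposures, smooth coefficient functions of bounded total size, sub-Gaussian genes and errors, and a known design (the exposure density and the conditional second moments of the genes). Departures are measured through the gradients of the coefficient functions. The first question can be tested if and only if $p=o(n^2)$, and the other two if and only if $p=o(n^{4/3})$. When at most $s$ genes interact, the action of $m$ exposures on the same gene is detectable if and only if $s\log\{1+(p/s^2)^{1/(2m)}\}=o(n)$. For $p\asymp n^a$ we find the minimax separation rates of the first and third problems up to constants. These rates persist under an unknown design if $a<1$, genes and exposures are independent, and the smoothness exceeds half the number of exposures.

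**Keyword**: Varying multi-index coefficients model; Synergistic G×E interaction; Dose addition; Minimax testing

## 1 Introduction

People meet environmental exposures in mixtures, and the effect of a gene on a trait may depend on the mixture as a whole. A general model for such gene-environment (G×E) interaction is

$$Y=F_0(X)+\sum_{k=1}^pF_k(X)G_k+\epsilon,\tag{1}$$

where $X\in\mathbb R^q$ contains the exposures and $G_1,\dots,G_p$ are genetic variables. The VMICM of Ma and Song [1] and Liu et al. [2] takes

$$F_k(x)=f_k(x^T\beta_k),\qquad\|\beta_k\|=1.\tag{2}$$

Guan et al. [3] developed variable selection for this model, and they report synergistic G×E interaction when more than one exposure is selected. They impose a common loading $\beta_k=\beta$. Although they regard gene-specific loadings as natural, they point out an obstacle to the theory: $\beta_k$ is not identified when $f_k$ is constant. The genome-wide environmental score of Kerin and Marchini [4] also assumes a common loading.

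This leaves three questions on which the interpretation of the model depends.

1. *Do the genes share a loading?*
2. *Does any gene respond to more than one exposure?* This is synergy in the sense of [3]. Without a common loading, two selected exposures may simply act through different genes.
3. *Is one index per gene enough?* In toxicology, (2) expresses dose addition with constant relative potencies, a reference against which synergy and antagonism are defined [5].

We answer them under the assumptions stated in the abstract, allowing many genes whose interactions are individually too weak to detect. With no sparsity, the first question needs $n\gg p^{1/2}$, the same as detecting any interaction. The second and third need $n\gg p^{3/4}$, and detecting that $m$ exposures act on one gene needs $n\gg p^{1-1/(2m)}$. Each condition is necessary and sufficient. Thus both notions of synergy are harder to detect than interaction, by a power of the number of genes.

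Xia et al. [6] and Stute and Zhu [7] constructed specification tests for a single index function. Na et al. [8] estimated gene-specific loadings in high dimensions, using a known exposure density. We know of no minimax theory for the three questions above. The detection of a nonzero signal is well understood for one function [9], for sparse linear models [10, 11], and for sparse additive models [12, 13]. Those works have a simple null hypothesis. In questions 2 and 3 the null is a product of $p$ nonconvex, infinite-dimensional sets.

Several ingredients come from earlier work. We use the gradient matrix of Samarov [14], its basis expansion as in Hristache et al. [15], and integration by parts as in Härdle and Stoker [16]. Our scans parallel the sparse additive tests in [12, 13]. Matching the moments of two priors is the method of Lepski et al. [17] and Cai and Low [18]. Fan et al. [19] recently estimated moments of a coefficient prior in linear regression from fewer than $p$ observations.

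Two further tools are needed here. The first is a normalized determinant statistic that keeps its level for fixed gene effects of very unequal sizes (Lemma 4). The second reduces a comparison of product priors in regression to a calculation for one gene, even when $p\gg n$ (Lemma 5).

Section 2 formulates the problems and constructs the tests. Section 3 states their theoretical properties, and Section 4 is a discussion. Conditions and proofs are in the Appendix.

## 2 The testing method

### 2.1 Model setup

We observe $n$ independent copies of $(Y,X,G)$ from (1), where $G=(1,G_1,\dots,G_p)^T$. The exposures have density $\pi$ on the unit ball $\mathbb B\subset\mathbb R^q$, and $\Sigma(x)=\mathrm E(GG^T\mid X=x)$. The functions $F_1,\dots,F_p$ have Sobolev smoothness $r$, while $F_0$ is an arbitrary bounded nuisance. The integers $q,r\ge2$ are fixed. Sums over $k$ run from $1$ to $p$ unless indicated, and matrices carry the Frobenius inner product and norm.

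Put $\chi(x)=(1-\|x\|^2)_+^{q+r}$ and

$$M_k=\int\chi^2\,\nabla F_k\nabla F_k^T\,dx .$$

The rank of $M_k$ is the number of indices on which $F_k$ depends. Its nonzero diagonal entries mark the exposures on which $F_k$ depends. Let $\lambda_j(M)$ and $d_j(M)$ be the $j$th largest eigenvalue and diagonal entry of $M$. For $1\le m\le q$ define

$$\Delta_C^2=\sum_{j\ge2}\lambda_j\Big(\sum_kM_k\Big),\qquad
\Gamma_m^2=\sum_k\sum_{j\ge m}d_j(M_k),\qquad
\Delta_m^2=\sum_k\sum_{j\ge m}\lambda_j(M_k).$$

The null hypotheses of questions 1, 2 and 3 are $\Delta_C=0$, $\Gamma_2=0$ and $\Delta_2=0$. We test $\Delta_C$ and $\Gamma_m$ within model (2), and $\Delta_m$ within model (1).

**Remark 1**: Under (2), $M_k=h_k\beta_k\beta_k^T$ with $h_k=\int\chi^2\dot f_k(x^T\beta_k)^2dx$. Hence

$$\Delta_C^2=\min_{\|b\|=1}\sum_kh_k\sin^2\angle(\beta_k,b).$$

This is the dispersion of the loadings, weighted by interaction strength. A gene with a zero or constant effect has weight zero, so its unidentified loading never enters.

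For any of these discrepancies $\Delta$, the *separation radius* $\rho^*(\Delta)$ is the infimum of those $\rho>0$ with the following property. For every admissible $(\pi,\Sigma)$, some test of $\Delta=0$ against $\Delta\ge\rho$ has maximal type I and type II errors summing to at most $1/3$. We call the hypothesis *testable* if $\rho^*(\Delta)\to0$ as $n\to\infty$.

### 2.2 Estimation method

Split the data into $2q^2+1$ subsamples of equal size $n_0$. Let $Z=Y\Sigma(X)^{-1}G/\pi(X)$. For a Lipschitz vector field $\psi$ vanishing on the boundary of $\mathbb B$,

$$\int\psi^T\nabla F_k\,dx=-\mathrm E\{Z_k\operatorname{div}\psi(X)\}.\tag{3}$$

Each subsample therefore gives an unbiased estimator of the left side.

Fix an integer $K\ge2$, and put $D=(2K+1)^q$ and $\tau=K^2/n$. Let $\phi_1,\dots,\phi_D$ be the real orthonormal trigonometric basis on $[-1,1]^q$ of degree at most $K$ in each coordinate. Let $\varphi_1,\dots,\varphi_{2K+1}$ be its univariate version. Let $\mathcal N$ be a $K^{1-r}$-net of the unit sphere of size $K^{O(1)}$.

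The integral of $\chi^2$ over the hyperplane $x^Tb=u$ is $w(u)^2$, where $w(u)$ is a constant multiple of $(1-u^2)^{q+r+(q-1)/4}$. The functions

$$g_{b,j}(x)=\chi(x)\varphi_j(x^Tb)/w(x^Tb),\qquad j\le2K+1,$$

are thus orthonormal in $L^2(\mathbb B)$. Denote their span by $\mathcal G_b$. Define matrices $A_k$ and $B_{k,b}$, each with $q$ columns, by

$$(A_k)_{jd}=\int\phi_j\,\chi\,\partial_dF_k,\qquad(B_{k,b})_{jd}=\int g_{b,j}\,\chi\,\partial_dF_k .$$

Both are estimated through (3). Primes and superscripts distinguish estimates from different subsamples.

### 2.3 Test statistics

Let $J_b=I-bb^T$. Let $\Pi_b$ be the orthogonal projection onto the linear space of matrices $(b_d\int\phi_jg)_{jd}$ with $g\in\mathcal G_b$. All these matrices have rank at most one. We test $\Delta_C=0$ with

$$T_1=\min_{\|b\|=1}\sum_k\langle\hat A_kJ_b,\hat A_k'\rangle
\quad\text{or}\quad
T_2=\min_{b\in\mathcal N}\sum_k\max_{b'\in\mathcal N}\langle\hat B_{k,b'}J_b,\hat B'_{k,b'}\rangle .$$

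When $p$ is moderate, we test $\Delta_2=0$ with

$$T_3=\sum_k\min_{b\in\mathcal N}\langle(I-\Pi_b)\hat A_k,\hat A_k'\rangle .$$

When $p$ is large, fitting a direction to every gene accumulates too much error. We then estimate a polynomial that vanishes on the null. To test $\Delta_m$, let $P_l$ be the orthogonal projection of $(\mathbb R^q)^{\otimes l}$ onto the antisymmetric tensors. To test $\Gamma_m$, let it be the coordinate projection onto index tuples with distinct entries. Put

$$Q_{lk}=(\tau\sqrt D)^{-l}\Big\langle(\hat A_k^{(1)}\otimes\cdots\otimes\hat A_k^{(l)})P_l,\ (\hat A_k^{(l+1)}\otimes\cdots\otimes\hat A_k^{(2l)})P_l\Big\rangle$$

and

$$T_4=\sum_k\frac{Q_{mk}}{\hat N_k},\qquad\hat N_k=1+\sum_{l=1}^{m-1}\big(|Q_{lk}|+|Q'_{lk}|\big).$$

Each of $Q_{mk}$, $Q_{lk}$ and $Q'_{lk}$ uses its own subsamples, the same for all genes. This takes $2m^2$ subsamples. The denominator prevents a few strong genes from dominating the null variance.

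### 2.4 Selection of tuning parameters

Put $v_1=\tau\sqrt{pD}$, $v_2=\tau p\sqrt{K\log K}$ and $v_3=v_1+v_2$. For a large constant $C$, we reject when $T_i>C(K^{2-2r}+v_i)$ for $i\le3$, and when $T_4>C\sqrt p$. Define

$$K_d(z)=1+\big\lceil(n/z)^{2/(4r+d)}\big\rceil,\qquad\rho_d(z)=(z/n)^{2(r-1)/(4r+d)} .$$

Whenever a rate $\rho_d(z)$ appears below, it is attained with $K=K_d(z)$.

## 3 Theoretical Properties

Conditions (A1)–(A3) in the Appendix bound the design, the tails and the total size of the coefficient functions. Condition (A4) says that $\pi$ and $\Sigma$ are known. Set

$$a_1=\frac{2(q-1)}{4r+2q-1},\qquad a_2=\frac{4(q-1)}{4r+4q-3},$$

so that $0<a_1<a_2<1$. The first theorem concerns the common loading assumption.

**Theorem 1.** *Suppose (A1)–(A4) hold and $p\ge2$. Then*

*(i) $\rho^*(\Delta_C)\to0$ if and only if $p=o(n^2)$;*

*(ii) if $p\asymp n^a$,*

$$\rho^*(\Delta_C)\asymp\begin{cases}\rho_1(p\sqrt{\log n}),&0\le a<a_1,\\ \rho_q(p^{1/2}),&a_1\le a<2.\end{cases}$$

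Even for two genes the rate is slower than $n^{-1/2}$, although the hypothesis appears to involve finitely many parameters. For $a\ge a_1$ the exponent depends on $q$. In that range, gene-specific indices no longer remove the curse of dimensionality.

The next theorem concerns the adequacy of model (2) itself.

**Theorem 2.** *Suppose (A1)–(A4) hold. Then*

*(i) $\rho^*(\Delta_2)\to0$ if and only if $p=o(n^{4/3})$;*

*(ii) if $p\asymp n^a$,*

$$\rho^*(\Delta_2)\asymp\begin{cases}\rho_q(p^{1/2}),&0\le a<a_1,\\ \rho_1(p\sqrt{\log n}),&a_1\le a<a_2,\\ \rho_q(p^{3/4}),&a_2\le a<4/3.\end{cases}$$

The first branch is the usual rate for detecting $p$ functions of $q$ variables. The other two measure the cost of an unknown loading for each gene. We next allow every order of synergy and every level of sparsity.

**Theorem 3.** *Suppose (A1)–(A4) hold and $1\le m\le q$. Suppose that, under both hypotheses, at most $s$ of $F_1,\dots,F_p$ are nonconstant, where $1\le s\le p$ is given. Then each of $\rho^*(\Gamma_m)$ and $\rho^*(\Delta_m)$ tends to zero if and only if*

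$$s\log\{1+(p/s^2)^{1/(2m)}\}=o(n).\tag{4}$$

For $m=1$, (4) is the detection condition known from sparse linear regression [10, 11]. If $s\le\sqrt p$, the condition is the same for all $m$. If $s\gg\sqrt p$, it becomes $n\gg s^{1-1/m}p^{1/(2m)}$, and each additional exposure raises the required order of the sample size.

Finally, the design need not be known in a range that includes all the branches above.

**Theorem 4.** *Suppose (A1)–(A3) hold, $G$ is independent of $X$, $2r>q$, and $p\asymp n^a$ with $0\le a<1$. Then the rates in Theorems 1(ii) and 2(ii) are attained by tests that use neither $\pi$ nor $\Sigma$.*

**Remark 2**: All lower bounds hold for every admissible $\pi$, with independent standard normal genes. They use homoscedastic normal errors in Theorem 1, in the last two branches of Theorem 2, and in Theorem 3 when $m\ge2$ and $s>\sqrt p$. The remaining lower bounds use errors whose law depends on the covariates, as (A2) permits.

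## 4 Discussion

Unidentified loadings do not prevent inference about the structure of a VMICM, but they have a definite price. Under our conditions, without sparsity and with $n^{4/3}\ll p\ll n^2$, one can detect G×E interaction and test whether all genes respond to the same mixture. Yet no method can uniformly decide whether exposures act together on the same genes or separately on different ones. Selecting several exposures is therefore evidence of synergy only together with an assumption such as a common loading. Theorem 1 shows how well that assumption can be checked.

The discrepancies are unsigned, so rejecting $\Delta_2=0$ does not distinguish synergy from antagonism or from changing relative potencies. The rates refer to weighted gradients, and we make no claim about rates in other metrics. The tests use $r$ and the bounds in the Appendix, and we have not calibrated their constants numerically. The problem with unknown $\Sigma$ and $p\gtrsim n$ is not treated here.

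## Appendix

### A.1 Regularity Conditions and Lemmas

Let $L$ be a sufficiently large fixed constant.

(A1) $1/L\le\pi\le L$ on $\mathbb B$.

(A2) $\Sigma(x)\succeq I/L$ and $\mathrm E(\epsilon\mid X,G)=0$. Given $X$, the error $\epsilon$ and every $v^TG$ with $\|v\|=1$ have sub-Gaussian norm at most $L$.

(A3) $\sup_x\sum_{k=0}^pF_k(x)^2\le L$ and $\sum_{k=1}^p\|F_k\|_{H^r(\mathbb B)}^2\le L$.

(A4) The functions $\pi$ and $\Sigma$ are known.

Constants $c,C>0$ do not depend on $n,p,s,K$ and may change from line to line. We write $\|\cdot\|_{(j)}$ for the $L^j$ norm of a random variable, and $\|\cdot\|_1$ for the total variation norm of a signed measure.

**Lemma 1** *(i) $M_k\succeq A_k^TA_k$ and $\sum_k\operatorname{tr}(M_k-A_k^TA_k)\le CK^{2-2r}$.*

*(ii) If $F_k$ has the form (2), there are $b\in\mathcal N$ and $g\in\mathcal G_b$ with $\|\chi\nabla F_k-gb\|_2\le CK^{1-r}\|F_k\|_{H^r}$.*

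**Proof**: The field $\chi\nabla F_k$, extended by zero, has periodic $H^{r-1}$ norm at most $C\|F_k\|_{H^r}$. Parseval's identity gives (i).

For (ii), write $F_k=f(x^T\beta)$ and choose $b\in\mathcal N$ within $K^{1-r}$ of $\beta$. Differentiate along a great circle from $\beta$ to $b$. Since $\chi$ is rotation invariant,

$$\|\chi\nabla F_k-\chi\dot f(x^Tb)b\|_2\le CK^{1-r}\|F_k\|_{H^2}.$$

Slicing the ball gives $\int(f^{(i)})^2(1-u^2)^{(q-1)/2}du\le C\|F_k\|_{H^r}^2$ for $i\le r$. The derivatives of $w$ of order below $r$ are $O((1-u^2)^{1+(q-1)/4})$. Hence $w\dot f$ has periodic $H^{r-1}$ norm at most $C\|F_k\|_{H^r}$. It is therefore within $CK^{1-r}\|F_k\|_{H^r}$ of the span of the $\varphi_j$. The isometry $\varphi\mapsto\chi\varphi(x^Tb)/w(x^Tb)$ sends $w\dot f$ to $\chi\dot f(x^Tb)$, and that span to $\mathcal G_b$. ∎

Each squared discrepancy is a minimum of sums $\sum_k\operatorname{tr}(O_kM_k)$ over certain orthogonal projections $O_k$. By (i), replacing $M_k$ with $A_k^TA_k$ cannot increase it, and lowers it by at most $CK^{2-2r}$.

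**Lemma 2** *(i) The array $(\hat A_k-A_k)_{k\le p}$ is centered and has covariance at most $C\tau I$.*

*(ii) Let $\Xi,\Xi'$ be the errors of two independent estimates of one $A_k$, with $H=D$, or of one $B_{k,b}$, with $H=K$. Let $u$ have norm one, let $\Pi$ be an orthogonal projection of rank at most $CK$, and put $\ell=2+\log K$. Then*

$$\|\langle u,\Xi\rangle^2\|_{(\ell)}+\|\langle\Pi\Xi,\Xi'\rangle\|_{(\ell)}\le C\tau\sqrt{K\log K}\,(1+KH/n).$$

*The same bound holds for the expected maximum modulus of $K^{O(1)}$ such variables.*

**Proof**: A coefficient matrix $u$ of norm one corresponds in (3) to a field $\psi$ with two factors. The first is $\chi$ or $\chi^2/w(x^Tb)$. It and its gradient are $O((1-\|x\|^2)^r)$, because $1-\|x\|^2\le1-(x^Tb)^2$. The second is a vector trigonometric polynomial of degree $K$ and norm one, in $x$ or in $x^Tb$. Therefore

$$\big\|(1-\|x\|^2)^{-r}\operatorname{div}\psi\big\|_2\le CK,\qquad\|\operatorname{div}\psi\|_\infty\le CK\sqrt H.\tag{A-1}$$

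Given $X$, the variable $v^TZ$ is a product of two sub-Gaussian variables, and has sub-exponential norm at most $C\|v\|$. Thus

$$\mathrm E\Big\{\sum_kZ_k\operatorname{div}\psi_k(X)\Big\}^2\le C\sum_k\|\operatorname{div}\psi_k\|_2^2,$$

which proves (i).

By (A-1), $\mathrm E|Z_k\operatorname{div}\psi(X)|^j\le Cj!\,K^2(CK\sqrt H)^{j-2}$ for integers $j\ge2$. Bernstein's inequality gives

$$\|\langle u,\Xi\rangle\|_{(j)}\le C\sqrt{\tau j}\,\big(1+\sqrt{jH/n}\big),\qquad j\ge2.\tag{A-2}$$

Taking $j=2\ell$ bounds the first term in (ii). Taking $j\asymp K$ and a $1/2$-net of the unit sphere in the range of $\Pi$ gives

$$\big\|\,\|\Pi\Xi\|\,\big\|_{(\ell)}\le C\sqrt{\tau K}\big(1+\sqrt{KH/n}\big).$$

To bound the second term, condition on $\Xi$ and apply (A-2) to $\Xi'$ with $j=\ell$. The last assertion follows from $K^{O(1)/\ell}=O(1)$. ∎

**Lemma 3** *Let $i\in\{1,2,3\}$. Assume $K^2=O(n)$ if $i=2$, and $K^2\sqrt{pD}=O(n)$ if $i=3$. The test based on $T_i$ has both errors at most $0.1$ when the squared discrepancy under the alternative exceeds a large multiple of $K^{2-2r}+v_i$.*

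**Proof**: Let $\Theta_i$ be $T_i$ with the estimates replaced by their targets. We claim that $\Theta_i\le CK^{2-2r}$ under the null, and that $\Theta_i\ge\Delta^2-CK^{2-2r}$ always, where $\Delta$ is the discrepancy being tested.

For $i=1$ this is Lemma 1(i). For $i=2$, note that $\|B_{k,b'}J_b\|^2$ is the squared norm of the componentwise projection of $\chi J_b\nabla F_k$ on $\mathcal G_{b'}$. Lemma 1(ii) then gives

$$0\le\operatorname{tr}(J_bM_k)-\max_{b'}\|B_{k,b'}J_b\|^2\le CK^{2-2r}\|F_k\|_{H^r}^2 .$$

Under the null, take $b\in\mathcal N$ nearest to the common loading. For $i=3$, the upper bound is Lemma 1(ii). The lower bound follows from Lemma 1(i) and the Eckart–Young theorem, since $\Pi_bA_k$ has rank at most one.

Every inner product in these statistics has the form

$$\langle O(A+\Xi),A+\Xi'\rangle=\|OA\|^2+\langle OA,\Xi+\Xi'\rangle+\langle O\Xi,\Xi'\rangle$$

for an orthogonal projection $O$. The middle term is at most $\frac12\|OA\|^2+\frac12\langle u,\Xi+\Xi'\rangle^2$ in modulus, where $u$ is the direction of $OA$. Hence

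$$\tfrac12\Theta_i-R_i\le T_i\le\tfrac32\Theta_i+R_i,$$

where $R_i\ge0$ collects the noise terms. By Markov's inequality it suffices to show that $\mathrm ER_i\le Cv_i$.

For $i=1$, stack all genes into one matrix $A$. The matrices $AJ_b$ lie in a fixed space of dimension at most $q^2$, so the linear terms contribute $O(\tau)$. Every entry of $\Xi^T\Xi'$ has second moment at most $C\tau^2pD$.

For $i=2$, apply Lemma 2(ii) to each gene, maximizing over $(b,b')$, and sum over genes.

For $i=3$, write the quadratic noise as $\langle\Xi_k,\Xi_k'\rangle-\langle\Pi_b\Xi_k,\Xi_k'\rangle$. The first part does not involve $b$, and its sum over genes has second moment at most $Cv_1^2$. By Lemma 2(ii), the other terms contribute at most $Cv_2(1+KD/n)$. Finally, $v_2KD/n\le\tau K^2pD/n\le Cv_1$. ∎

**Lemma 4** *Let $\lambda_{1k}\ge\dots\ge\lambda_{qk}$ be the eigenvalues of $A_k^TA_k/(\tau\sqrt D)$, or its diagonal entries when testing $\Gamma_m$. Suppose at most $s$ of the $A_k$ are nonzero. Then*

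*(i) $\mathrm E|T_4|\le C(\sqrt p+\sum_k\lambda_{mk})$;*

*(ii) for every $C_1$ there is $C_2$ such that $\mathrm P(T_4>C_1\sqrt p)\ge0.9$ whenever*

$$\sum_k\lambda_{mk}\ge C_2\big(\sqrt p+s^{1-1/m}p^{1/(2m)}\big).$$

**Proof**: We use only Lemma 2(i) and the independence of the subsamples. Divide all matrices by $(\tau\sqrt D)^{1/2}$, so that the error covariance is at most $CD^{-1/2}I$. Put

$$t_{lk}=\mathrm EQ_{lk}=\|A_k^{\otimes l}P_l\|^2,\qquad t_{0k}=1,\qquad N_{lk}=t_{0k}+\dots+t_{lk}.$$

The number $t_{lk}$ is the $l$th elementary symmetric function of the $\lambda_{jk}$, multiplied by $l!$ in the case of $\Gamma_m$. In both cases $t_{lk}\asymp\lambda_{1k}\cdots\lambda_{lk}$.

*Step 1: variance.* We show that, for fixed numbers $c_k$,

$$\operatorname{Var}\Big(\sum_kc_kQ_{lk}\Big)\le C\sum_kc_k^2N_{l-1,k}N_{lk}.\tag{A-3}$$

Expand each of the $2l$ factors into signal and error. Terms with errors in different sets of positions are uncorrelated. Consider a random term with $i$ signal factors in one half and $j$ in the other, where $i\le j\le l$ and $i<l$.

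The projection $P_l$ commutes with permutations of positions and satisfies $P_l=(P_j\otimes I)P_l$. Therefore the map $U\mapsto(A_k^{\otimes j}\otimes U)P_l$ has squared operator norm at most $t_{jk}$, and rank at most $(qD)^{l-j}$. The coefficient tensor of our term for gene $k$ is the product of this map with the adjoint of the corresponding map for $i$. Its squared norm is at most $t_{ik}t_{jk}(qD)^{l-j}$.

The tensor product of the $2l-i-j$ independent error arrays has covariance at most $CD^{-(2l-i-j)/2}I$. Coefficient tensors of different genes occupy disjoint coordinates of this product. The term thus has variance at most $CD^{(i-j)/2}\sum_kc_k^2t_{ik}t_{jk}$. Summing over terms proves (A-3).

*Step 2: the denominators.* Write $N_k=N_{m-1,k}$. We show that

$$\mathrm E\hat N_k\le CN_k,\qquad\mathrm E(N_k/\hat N_k)^2\le C.\tag{A-4}$$

The first bound follows from (A-3). For the second, drop $k$ and let $\hat N_l=1+\sum_{j=1}^l(|Q_j|+|Q_j'|)$. If $t_l\le N_{l-1}$, then $N_l/\hat N_l\le2N_{l-1}/\hat N_{l-1}$.

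Otherwise $t_l\ge N_l/2$. By (A-3) and Chebyshev's inequality, $|Q_l|$ and $|Q_l'|$ are both below $N_l/4$ with probability at most $C(N_{l-1}/N_l)^2$. This event is independent of $\hat N_{l-1}$, so

$$\mathrm E(N_l/\hat N_l)^2\le16+C\,\mathrm E(N_{l-1}/\hat N_{l-1})^2 .$$

Induction from $N_0=\hat N_0=1$ proves (A-4).

*Step 3: level and power.* Let $S=\sum_kt_{mk}/N_k$. Given the denominators, $T_4$ has mean $\mu=\sum_kt_{mk}/\hat N_k$. By (A-3) and (A-4), $\mathrm E\mu\le CS$ and $\mathrm E(T_4-\mu)^2\le C(p+S)$. Also

$$c\sum_k\min(\lambda_{mk},\lambda_{mk}^m)\le S\le C\sum_k\lambda_{mk}.$$

This gives (i).

By the Cauchy–Schwarz inequality, $S^2\le\mu\sum_kt_{mk}\hat N_k/N_k^2$. The last sum has mean at most $CS$, so $\mu\ge cS$ with probability at least $0.95$. It remains to show that $S/\sqrt p$ is large when $C_2$ is large. If genes with $\lambda_{mk}\ge1$ carry half of $\sum_k\lambda_{mk}$, then $S\ge cC_2\sqrt p$. Otherwise Hölder's inequality gives $S\ge cs^{1-m}(\sum_k\lambda_{mk})^m\ge cC_2^m\sqrt p$. ∎

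The lower bounds use a Gaussian identity. Let $(R,W)$ be standard normal, with $R$ scalar. Let $\mathcal L_{u,d}$ be the likelihood ratio of the centered normal law with $\operatorname{Var}R=1+d$, $\operatorname{Cov}(W,R)=u$ and $\operatorname{Cov}W=I$, where $|d|+\|u\|<1/2$. Then

$$\mathrm E\,\mathcal L_{u,d}\mathcal L_{u',d'}=\{(1-u^Tu')^2-dd'\}^{-1/2}.\tag{A-5}$$

Indeed, for covariances $I+V$ and $I+V'$ the Gaussian integral equals $\det(I-VV')^{-1/2}$, and a Schur complement evaluates this determinant.

In the next lemma $X$ has any law, and $\langle F,F'\rangle=\mathrm EF(X)F'(X)$. The genes are independent standard normal variables, independent of $X$. Gene $k$ has a parameter $\theta_k=(F_k,\zeta_k)$ with $|F_k|\le\eta\le1/4$ and $0\le\zeta_k\le\min\{\eta^2,1/(2p)\}$. Let $\mathbb P_\theta$ be the law of $n$ observations from (1), with $F_0=0$ and independent $N(0,1-\sum_k\zeta_k)$ errors. For a signed measure $\mu$ on the parameter of one gene, put

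$$\Psi(\mu)=\iint e^{2n\langle F,F'\rangle}\,d\mu\,d\mu .$$

**Lemma 5** *Let $\nu_0,\nu_1$ be priors that each give mass at least $\alpha>0$ to $(0,0)$, and let $\delta=\nu_1-\nu_0$. Suppose $n\eta^4\le1$ and $\int\{F(x)^2-\zeta\}\,d\delta=0$ for all $x$. Then the mixtures $\bar{\mathbb P}_i=\int\mathbb P_\theta\,d\nu_i^{\otimes p}$ satisfy*

$$\|\bar{\mathbb P}_1-\bar{\mathbb P}_0\|_1^2\le C\alpha^{-2}\big\{p\Psi(\delta)+pn\eta^4\Psi(|\delta|)+(pn\eta^4\|\delta\|_1)^2\big\}.$$

**Proof**: Define $\bar{\mathbb P}_t$ from $\nu_t=\nu_0+t\delta$, for $0\le t\le1$. When $\theta_k=0$, let $\Lambda_k$ be the likelihood ratio, relative to $\mathbb P_\theta$, for replacing $\theta_k$ by $\theta'$, integrated against $\delta(d\theta')$. The product rule gives

$$\frac{d}{dt}\bar{\mathbb P}_t=\frac1{\nu_t(\{0\})}\int\Big(\sum_{k:\theta_k=0}\Lambda_k\Big)\mathbb P_\theta\,d\nu_t^{\otimes p}(\theta).$$

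It therefore suffices to bound the second moment of the sum under each $\mathbb P_\theta$.

Fix $\theta$ and let $\sigma^2=1-\sum_k\zeta_k\in[1/2,1]$. The residual $R=\{Y-\sum_kF_k(X)G_k\}/\sigma$ and the genes are independent standard normal variables. Replacing a zero parameter $\theta_k$ by $(F,\zeta)$ gives $R$ conditional covariance $F/\sigma$ with $G_k$. It also adds $d=(F^2-\zeta)/\sigma^2$ to the conditional variance of $R$. By (A-5),

$$\mathrm E\Lambda_k\Lambda_l=\iint\Big[\mathrm E_X\big\{(1-1_{\{k=l\}}FF'/\sigma^2)^2-dd'\big\}^{-1/2}\Big]^n\,d\delta\,d\delta .$$

For $k=l$, the integrand is $e^{n\langle F,F'\rangle/\sigma^2}\{1+O(n\eta^4)\}$. Every power of $\langle F,F'\rangle$ is a positive semidefinite kernel, so the main term integrates to at most $\Psi(\delta)$. The remainder contributes at most $Cn\eta^4\Psi(|\delta|)$.

For $k\ne l$, the integrand is $1+\frac n2\mathrm E_X(dd')+O(n^2\eta^8)$. Its first two terms integrate to zero by the assumptions on $\delta$. Summing over $k,l$ completes the proof. ∎

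**Lemma 6** *Let $\sqrt p\le s\le p$, with at most $s$ nonconstant genes. Suppose an integer $K\ge1$ satisfies, for a fixed $C_0$,*

$$n\le C_0\,sK^{2r}\sqrt{K\log\{1+K^{q-1}(p/s^2)^{1/m}\}}.\tag{A-6}$$

*Then the following hold for large $n$.*

*(i) If $m=1$ and $s=p\ge2$, then $\rho^*(\Delta_C)\ge cK^{1-r}$.*

*(ii) If $m\ge2$ and $s\to\infty$, then $\rho^*(\Delta_m)\ge cK^{1-r}$. If also $K=1$, then $\rho^*(\Gamma_m)\ge c$.*

**Proof**: *An auxiliary design.* Let $\pi_*$ be the density on $\mathbb R^q$ proportional to $\prod_j\{\sin(x_j/(2q))/x_j\}^2$. Its characteristic function vanishes outside the open unit ball, and $\pi\le C\pi_*$. Rejection sampling converts $n'=O(n)$ observations under $\pi_*$ into $n$ observations under $\pi$, with failure probability $o(1)$. It is thus enough to compare mixtures under $\pi_*$ with sample size $n'$.

*Random index functions.* Let $\mathbf e_i$ be the coordinate vectors. Choose a $1/K$-separated set $\mathcal B_i$ of at least $cK^{q-1}$ unit vectors within $1/(4q)$ of $\mathbf e_i$. Put $\gamma^2=c_0K^{-2r}/s$, with $c_0$ small. Let $\mu_i$ be the law of

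$$F^{(i)}(x)=\gamma\sqrt{2/K}\sum_{l=K+1}^{2K}\cos(\Omega l\,b_i^Tx+\vartheta_l),$$

where $b_i$ is uniform on $\mathcal B_i$ and the phases $\vartheta_l$ are independent and uniform. Then $\mathrm EF^{(i)}(x)=0$ and $\mathrm EF^{(i)}(x)^2=\gamma^2$ for all $x$.

Distinct frequencies $\pm\Omega lb$ are at least $\Omega$ apart. The Fourier transforms of $\chi(x)^2$ and $\chi(x/2)^2$ are $O(\|\xi\|^{-q-1})$. For a large constant $\Omega\ge1$, the Gram matrices of the corresponding exponentials under these two weights are therefore diagonally dominant, with eigenvalues bounded above and below. It follows that $F=\sum_{i\in\mathcal I}F^{(i)}$, for $\mathcal I\subset\{1,\dots,m\}$, and its gradient matrix $M$ satisfy

$$\|F\|_{H^r}^2\le Cc_0/s,\qquad M\succeq c\gamma^2K^2\sum_{i\in\mathcal I}b_ib_i^T,\qquad|F|\le\eta:=m\gamma\sqrt{2K}.\tag{A-7}$$

In particular, (A3) holds if at most $s$ genes have such coefficients.

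Under $\pi_*$, functions with different directions are orthogonal. For equal directions, $\langle F,F'\rangle=\gamma^2K^{-1}\sum_l\cos(\vartheta_l-\vartheta_l')$. Let $\mu_0$ be the point mass at zero. Hoeffding's lemma, (A-6) and the inequality $(1+y)^t\le1+ty$ for $0\le t\le1$ give

$$\kappa_i:=\Psi(\mu_i-\mu_0)=\Psi(\mu_i)-1\le\frac{e^{2n'^2\gamma^4/K}-1}{|\mathcal B_i|}\le Cc_0^2(p/s^2)^{1/m}.\tag{A-8}$$

Since $r\ge2$ and $p\le s^2$, (A-6) also gives

$$sn'\eta^4\le Cc_0^2K^{2-2r}\sqrt{K\log(2K)}\le Cc_0^2.\tag{A-9}$$

*Part (i).* Give gene 1 the known coefficient $cx_2$ under both hypotheses. Its contribution can be subtracted from $Y$. For the other genes take $\nu_0=\mu_0$ and $\nu_1=(\mu_0+19\mu_1)/20$, with $\zeta=\gamma^2$ for a nonzero function. By Lemma 5, (A-8) and (A-9), the mixtures are within $Cc_0$ in total variation.

The loadings are common under $\nu_0$. Under $\nu_1$, with probability at least $0.9$, at least half of genes $2,\dots,p$ are active. Their loadings are near $\mathbf e_1$, while that of gene 1 is $\mathbf e_2$. Remark 1 and (A-7) then give $\Delta_C^2\ge cc_0K^{2-2r}$. For small $c_0$, no test has total error at most $1/3$.

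*Part (ii).* Take $\zeta=0$. Under either prior, a gene is set to zero with probability $1-s/(2p)$. Otherwise it receives $\sum_{i\in\mathcal I}F^{(i)}$, with independent summands. Under $\nu_1$, the set $\mathcal I$ is uniform among subsets of $\{1,\dots,m\}$ whose size has the parity of $m$. Under $\nu_0$, it is uniform among the other subsets. Thus

$$\delta=2^{-m}\frac sp\,(\mu_1-\mu_0)*\cdots*(\mu_m-\mu_0),$$

where $*$ denotes convolution. Since $m\ge2$, each $i$ belongs to $\mathcal I$ with probability $1/2$ under both priors. Hence $\int F(x)^2d\delta=0$. Orthogonality gives

$$\Psi(\delta)\le(s/p)^2\prod_i\kappa_i,\qquad\Psi(|\delta|)\le(s/p)^2\prod_i(1+\kappa_i),\qquad\|\delta\|_1\le s/p .$$

By Lemma 5, (A-8) and (A-9), the mixtures are again within $Cc_0$.

Under both priors, at most $s$ genes are active with probability tending to one. Under $\nu_0$ every gene has fewer than $m$ indices, so $\Delta_m=0$. Under $\nu_1$, with probability tending to one, at least $2^{-m-1}s$ genes have $\mathcal I=\{1,\dots,m\}$. The matrix $(b_1,\dots,b_m)$ has smallest singular value at least $1/2$, so (A-7) gives $\Delta_m^2\ge cc_0K^{2-2r}$.

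For $\Gamma_m$ and $K=1$, use the same construction under $\pi$ itself, with $F^{(i)}(x)=\pm\gamma x_i$ and fair signs. Every coefficient function is then linear and so belongs to (2). The measure $\delta$ annihilates all polynomials of degree below $2m$ in the slopes. Also $n\gamma^2\le Cc_0(p/s^2)^{1/(2m)}$ by (A-6). Expanding the exponential gives

$$p\Psi(\delta)\le C(s^2/p)(n\gamma^2)^{2m}\le Cc_0^{2m}.$$

Moreover $\Psi(|\delta|)\le C(s/p)^2$ and (A-9) still holds, so Lemma 5 applies as before. We have $\Gamma_m=0$ under $\nu_0$, and $\Gamma_m^2\ge cc_0$ with probability tending to one under $\nu_1$. ∎

### A.2 Proofs of Theorems

We first record a calculation for $s=p\asymp n^a$ and $m\in\{1,2\}$. Let $z_m=p^{1-1/(2m)}$, and suppose $z_m\le n$. For either $K=K_1(p\sqrt{\log n})$ or $K=K_q(z_m)$, the quantity $K^{q-1}p^{-1/m}$ exceeds a positive power of $n$ if $a<a_m$, and is bounded if $a\ge a_m$. Indeed, both comparisons reduce to the sign of $2m(q-1)(1-a)-a(4r+1)$. Consequently,

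$$\text{(A-6) holds with }\ K=\begin{cases}K_1(p\sqrt{\log n}),&a<a_m,\\K_q(z_m),&a\ge a_m.\end{cases}\tag{A-10}$$

**Proof of Theorem 1**: If $\sqrt p\le n$, take $K=K_q(\sqrt p)$. Then $v_1\asymp K^{2-2r}$, and Lemma 3 gives $\rho^*(\Delta_C)\le C\rho_q(\sqrt p)$. This proves sufficiency in (i) and the second upper bound in (ii).

If $a<a_1$, take $K=K_1(p\sqrt{\log n})$. Then $K^2=O(n)$ and $v_2\asymp K^{2-2r}$, so $T_2$ gives the first upper bound. Both lower bounds in (ii) follow from Lemma 6(i) and (A-10).

If $p\ne o(n^2)$, then $n\le C\sqrt p$ along a subsequence. There (A-6) holds with $K=m=1$ and $s=p$, so $\rho^*(\Delta_C)\ge c$. ∎

**Proof of Theorem 2**: Part (i) is the case $m=2$, $s=p$ of Theorem 3, which is proved below.

For the upper bounds in (ii), use $T_3$ in the first two ranges. If $a<a_1$ and $K=K_q(\sqrt p)$, then $v_2=O(v_1)$. If $a_1\le a<a_2$ and $K=K_1(p\sqrt{\log n})$, then $v_1=O(v_2)$. In both cases $v_3\asymp K^{2-2r}$ and $K^2\sqrt{pD}=nv_1=O(n)$, so Lemma 3 applies.

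In the third range use $T_4$ with $m=2$ and $K=K_q(p^{3/4})$. Under the null every $\lambda_{2k}$ vanishes. Under the alternative, Lemma 1 gives

$$q\tau\sqrt D\sum_k\lambda_{2k}\ge\Delta_2^2-CK^{2-2r}.$$

Since $\tau\sqrt D\,p^{3/4}\asymp K^{2-2r}$, Lemma 4 gives the stated rate.

The last two lower bounds follow from Lemma 6(ii) and (A-10). For the first we use the classical construction of [9], with $K=K_q(\sqrt p)$. Let $\phi$ be a nonzero smooth radial function supported in $\|x\|<1/2$. With independent fair signs $\xi_{kj}$, set $F_0=0$ and

$$F_k(x)=\sqrt{c_0/p}\;K^{-r}\sum_{j\in\mathbb Z^q,\ \|j\|\le K/4}\xi_{kj}\phi(Kx-j).$$

Then (A3) holds and $M_k\succeq cc_0K^{2-2r}I/p$. Hence $\Delta_2^2\ge cc_0K^{2-2r}$.

Take standard normal genes and write $U=\sum_kF_k(X)G_k$. Let $Y$ be a sign with conditional mean $U$ when $|U|\le1$, and let $Y=U$ otherwise. The null is $F=0$. The law of one observation differs from the signed measure with density $1+YU$ relative to the null by at most $Ce^{-cK^{2r}}$. As $K$ is a positive power of $n$, their $n$-fold products differ by $o(1)$.

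The squared $L^2$ distance of the mixed product density from one is

$$\mathrm E\Big(1+\sum_k\langle F_k,F_k'\rangle\Big)^n-1\le\exp\big(Cc_0^2n^2K^{-4r-q}/p\big)-1\le e^{Cc_0^2}-1 .$$

Taking $c_0$ small proves the first lower bound. ∎

**Proof of Theorem 3**: The left side of (4) has order $s^{1-1/m}p^{1/(2m)}$ when $s\ge\sqrt p$, and order $s\log(ep/s^2)$ when $s\le\sqrt p$.

*Sufficiency.* Fix a separation $\rho>0$, and then a constant $K$ for which the loss in Lemma 1(i) is at most $\rho^2/2$. Constants in this part may depend on $K$ and $\rho$. Under the null all $\lambda_{mk}$ vanish. Under the alternative $\sum_k\lambda_{mk}\ge cn$. If $s\ge\sqrt p$, Lemma 4 and (4) finish the argument.

If $s<\sqrt p$, put $y=\log(ep/s^2)$, so that $sy=o(n)$. By (A-2) there is $C_3$ such that, for every $k$,

$$\mathrm P(\|\hat A_k-A_k\|^2\ge C_3y/n)\le10^{-3}e^{-y}.$$

Using the spare subsample, retain the genes with $\|\hat A_k\|^2\ge C_3y/n$. A constant gene has $A_k=0$. Thus, with probability at least $0.99$, the number $p'$ retained is at most $2s^2$.

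A gene with $\|A_k\|^2\ge4C_3y/n$ is lost with probability at most $10^{-3}$. The other genes contribute $O(sy)=o(n)$ to $\sum_k\lambda_{mk}$. By Markov's inequality, under the alternative the retained genes contribute at least $cn/4$ with probability at least $0.99$. Apply $T_4$ to these genes, with critical value $C\sqrt{p'}$. Lemma 4 applies conditionally on the screening, and it requires a contribution of only $O(s)=o(n)$.

*Necessity.* Pass to a subsequence on which $n$ is at most a constant multiple of the left side of (4). We may assume that either $s>\sqrt p$ throughout or $s\le\sqrt p$ throughout. In the first case $s\to\infty$, and for $m\ge2$ Lemma 6(ii) applies with $K=1$. For $m=1$ we may replace $s$ by $\lfloor\sqrt p\rfloor$. It remains to treat $s\le\sqrt p$ and $n\le C_0s\log(1+p/s^2)$, for which we follow the second moment argument of [10].

Let the null have $F=0$ and standard normal genes and errors. Under the alternative, give a uniformly random set of $s$ genes the coefficient $\sqrt{c_0/s}\,g(x)$. Use normal errors with variance $1-c_0g(x)^2$. Take $g(x)=\|x\|^2$ for $\Delta_m$, and $g(x)=q^{-1/2}\sum_jx_j$ for $\Gamma_m$. The squared discrepancy is then at least $cc_0$.

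Let $J$ be the size of the intersection of two independent such sets. By (A-5) with $d=d'=0$, the mixed likelihood ratio has second moment at most

$$\mathrm Ee^{2c_0nJ/s}\le\exp\Big\{\frac{s^2}p\big(e^{2c_0n/s}-1\big)\Big\}\le e^{2c_0C_0}.$$

This is close to one for small $c_0$, so the separation radius stays away from zero. ∎

**Proof of Theorem 4**: We construct new estimators to which Lemmas 3 and 4 still apply.

*Removing $\pi$.* Choose $h$ with $nh^q\asymp\log^2n$. Since $2r>q$, we have $h^{2r}=o(1/n)$. Use the cubes of a grid of side $h$ that lie inside $\mathbb B$. Given values $z_i$ in one subsample, fit a polynomial of degree below $r$ to the points $(X_i,z_i)$ in each cube by least squares. Call the fit $\tilde z$, set it to zero elsewhere, and write

$$-\int\tilde z\operatorname{div}\psi=\sum_i\omega_i(\psi)z_i .$$

By Bernstein's inequality and a union bound, the empirical and Lebesgue norms of these polynomials are equivalent on every cube with probability $1-o(1)$. Condition on this event. Then

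$$\sum_i\omega_i^2\le C\|\operatorname{div}\psi\|_2^2/n,\qquad\max_i|\omega_i|\le C\|\operatorname{div}\psi\|_\infty/n.\tag{A-11}$$

For $z_i=F_k(X_i)$, the weighted sum differs from $\int\psi^T\nabla F_k$ by at most $Ke_k$, simultaneously for all fields satisfying (A-1), where

$$\mathrm E\sum_ke_k^2\le Ch^{2r}=o(1/n).\tag{A-12}$$

On the cubes, this follows from the stability of the fit and the Bramble–Hilbert bound $Ch^r\|F_k\|_{H^r}$ for piecewise polynomial approximation. On the omitted boundary layer, it follows from the first bound in (A-1).

*The statistics $T_1$ and $T_4$.* Let $G^{(i)}$ be the gene vector of observation $i$. Use $z_i=Y_i(\hat\Sigma^{-1}G^{(i)})_k$, where $\hat\Sigma=n_0^{-1}\sum_iG^{(i)}G^{(i)T}$ comes from the same subsample. Let $\hat\Sigma_{-i}$ omit the $i$th summand. Since $p=o(n)$, sub-Gaussian covariance concentration [20] shows that $\hat\Sigma_{-i}\succeq I/(2L)$ for all $i$ with probability $1-o(1)$. Condition on this event too. The subsamples remain independent and identically distributed.

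Given the exposures, the matrices $H_i=\hat\Sigma^{-1}G^{(i)}G^{(i)T}$ are exchangeable and average to $I$. Thus $\mathrm EH_i=I$, and $\operatorname{Cov}(H_i,H_j)=-\operatorname{Cov}(H_1)/(n_0-1)$ for $i\ne j$. For fixed matrices $U_i$ it follows that

$$\operatorname{Var}\sum_i\langle U_i,H_i\rangle\le2\sum_i\operatorname{Var}\langle U_i,H_i\rangle .$$

The terms involving $\epsilon_i$ are centered, and are uncorrelated with each other and with these terms. The Sherman–Morrison formula gives $|v^T\hat\Sigma^{-1}G^{(i)}|\le|v^T\hat\Sigma_{-i}^{-1}G^{(i)}|$. By (A2), (A3) and (A-11), the conditional covariance of $(\hat A_k)_k$ is therefore at most $C\tau I$.

By (A-12), averaging over the exposures leaves a covariance at most $C\tau I$ and a mean $\bar A$ with $\|\bar A-A\|^2=o(\tau)$. Apply the proof of Lemma 3 for $T_1$, and Lemma 4 with $s=p$, to $\bar A$. The truncated discrepancies are Euclidean distances to fixed sets, so they change by only $o(\sqrt\tau)$. Both tests keep their level and rate.

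*The statistics $T_2$ and $T_3$.* Now compute $\hat\Sigma$ from the spare subsample. The operator norm of $\hat\Sigma^{-1}\Sigma-I$ is $O_p(\sqrt{p/n})$ [20]. Given $\hat\Sigma$ and the exposures, the responses $z_i$ are independent and sub-exponential. By (A-11), their centered weighted sums satisfy Lemma 2.

By (A-11) and (A-12), the squared conditional biases, maximized over directions and summed over genes, are $O_p(\tau p)=O_p(v_2)$. In the expansion of Lemma 3, a product of bias and signal is bounded by a small fraction of the squared signal plus a multiple of the squared bias. A product of bias and noise is bounded by the squared bias plus $\langle u,\Xi\rangle^2$, for a conditionally fixed unit matrix $u$. Lemma 2(ii) controls the latter. The remainders are therefore still $O_p(v_i)$, uniformly over the model, and both tests keep their level and rate. ∎
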